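# A Time-Indexed Formulation for Single-Machine Scheduling Problems: A Short Proof of the Structure of Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker, Hurkens, and Savelsbergh [1995] base a branch-and-cut algorithm on four theorems that describe the facet inducing inequalities with right-hand side 1 or 2 for the polytope of partial single-machine schedules. We give a short, self-contained proof of these theorems for instances with at least two jobs and a horizon in which any two jobs fit. For right-hand side 2, all three structures are read off from the same two insertion lemmas. The third theorem needs two corrections: the definition of one parameter omits a job, and an inequality between two parameters can fail at the ends of the horizon. We prove the corrected statement and show by example that both corrections are necessary.

*Key words:* scheduling, time-indexed formulation, facets.

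## 1 Introduction

A time-indexed formulation of a scheduling problem has one binary variable for each job and each possible start period. Sousa and Wolsey [1992] derived valid inequalities for the single-machine case. Van den Akker, Van Hoesel, and Savelsbergh [1999] characterized the facets with integral coefficients and right-hand side 1 or 2 of the polytope of partial schedules; see also Van den Akker [1994]. Van den Akker, Hurkens, and Savelsbergh [1995] state the structure of these facets as their Theorems 1–4 and derive separation algorithms from it. Waterer, Johnson, Nobili, and Savelsbergh [2002] gave simpler proofs of validity and maximality by passing to a node packing problem, in which the facets become maximal clique inequalities and lifted 5-hole inequalities.

In this paper we prove Theorems 1–4, with two corrections to Theorem 3, whenever there are at least two jobs and any two of them fit in the horizon. The partition of the variables into sets $L$, $M$, and $U$ is due to Van den Akker, Van Hoesel, and Savelsbergh, as is the use of maximality and nondecomposability. The link between cliques and facets is classical (Padberg [1973]).

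The simplification comes from working with a variable that is *missing* from the inequality. Such a variable is compatible with a schedule of full weight, and that schedule has at most two elements. Asking which jobs they belong to gives one formula for $L$ and $U$ and one for $M$, before any cases are distinguished. The structures then follow by substitution. We need no preliminary proof that the sets are intervals, no 5-holes, no lifting, and no check that the three structures define valid inequalities. This comparison rests on the 1995 paper, on the abstracts of the 1999 and 2002 papers, and on recollection of the case-by-case argument in the former, rather than on a line-by-line comparison.

Section 2 contains the formulation and the four theorems, and Section 3 contains the proofs. Section 4 gives the example behind the corrections.

## 2 A time-indexed formulation for single-machine scheduling problems

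There are $n\ge 2$ jobs with positive integral processing times $p_j$, and there are periods $1,\dots,T$. We assume that $T\ge p_i+p_j$ for all $i\ne j$, which is weaker than the condition $T\ge\sum_j p_j$ needed to schedule all jobs. An *index* is a pair $v=(j,s)$ with $1\le s\le T-p_j+1$. It belongs to job $j$, starts in period $s(v)=s$, and finishes in period $e(v)=s+p_j-1$. Let $P$ be the convex hull of the binary vectors, with one component per index, that satisfy

$$\sum_{s}x_{js}\le 1\qquad (j=1,\dots,n),\tag{1}$$

$$\sum_{j}\ \sum_{s=t-p_j+1}^{t}x_{js}\le 1\qquad (t=1,\dots,T).\tag{2}$$

The polytope $P$ contains the origin and the unit vectors, so it is full-dimensional.

We write $v\prec w$ if $v$ and $w$ belong to different jobs and $e(v)<s(w)$. Two indices are *compatible* if $v\prec w$ or $w\prec v$. A *schedule* is a set of pairwise compatible indices, and a *clique* is a set of pairwise incompatible indices. The vertices of $P$ are the incidence vectors of the schedules.

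Given an inequality, let $V$ be the set of indices with a nonzero coefficient, and let $V_j=\{s\mid (j,s)\in V\}$. Other sets of indices are split by job in the same way, and we identify $s\in V_j$ with $(j,s)$. Put

$$l_j=\min V_j+p_j-1,\qquad u_j=\max V_j,\qquad l=\min_j l_j,\qquad u=\max_j u_j,$$

with $l_j=\infty$ and $u_j=-\infty$ if $V_j=\emptyset$. In a formula for job $j$, the interval $[a,b]$ consists of those periods among $a+1,\dots,b$ in which job $j$ can start. Thus an index $v$ of job $j$ lies in $[a-p_j,b]$ if and only if $e(v)\ge a$ and $s(v)\le b$. Finally, $x(S)$ stands for $\sum_{v\in S}x_v$.

**Theorem 1** *Let $x(V)\le 1$ be facet inducing for $P$. The jobs can be numbered so that $l=l_1\le u_1=u$ and*

$$V_1=[l-p_1,u],\qquad V_j=[u-p_j,l]\quad (j\ge 2).\tag{3}$$

In Theorems 2–4 we consider a facet inducing inequality $x(V^1)+2x(V^2)\le 2$, where $V$ is the disjoint union of $V^1$ and $V^2$. We assume $V^1\ne\emptyset$, since otherwise the inequality is twice one covered by Theorem 1.

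A *predecessor* of an index $v$ is an element $w\in V$ with $w\prec v$, and a *successor* is an element $w\in V$ with $v\prec w$. Let $L$ be the set of elements of $V$ without a predecessor, let $U$ be the set of those without a successor, and let $M=V\setminus(L\cup U)$. By Lemma 2 below, these are the sets $L,M,U$ of the 1995 paper, and the inequality equals $x(L)+x(M)+x(U)\le 2$.

**Theorem 2** *Let $l^*=\min\{l_j\mid j\ge3\}$ and $u^*=\max\{u_j\mid j\ge 3\}$. If $l=l_1<l_2\le l^*$ and $u=u_1>u_2\ge u^*$, then, for $j\ge3$,*

$$\begin{aligned}
L_1&=[l-p_1,l_2], & M_1&=[u^*-p_1,l^*]\setminus(L_1\cup U_1), & U_1&=[u_2-p_1,u],\\
L_2&=[l_2-p_2,l], & M_2&=[\max\{u^*,l_2\}-p_2,\min\{l^*,u_2\}]\setminus(L_2\cup U_2), & U_2&=[u-p_2,u_2],\\
L_j&=[l^*-p_j,l], & M_j&=[u_2-p_j,l_2]\setminus(L_j\cup U_j), & U_j&=[u-p_j,u^*].
\end{aligned}\tag{4}$$

*Moreover, $[u_2-p_j,l]\subseteq L_j$ and $[u-p_j,l_2]\subseteq U_j$ for $j\ge3$.*

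**Theorem 3** *Let $l^*=\min\{l_j\mid j\ne1,2\}$ and $u^*=\max\{u_j\mid j\ne1,3\}$. If $l=l_1<l_2\le l^*$, $u=u_1>u_3\ge u^*$, and every job $j\ge2$ has $l_j>l_2$ or $u_j<u_3$, then, for $j\ge4$,*

$$\begin{aligned}
L_1&=[l-p_1,l_2], & M_1&=\emptyset, & U_1&=[u_3-p_1,u],\\
L_2&=[l_2-p_2,l], & M_2&=[u_3-p_2,l^*]\setminus(L_2\cup U_2), & U_2&=[u-p_2,u^*],\\
L_3&=[l^*-p_3,l], & M_3&=[u^*-p_3,l_2]\setminus(L_3\cup U_3), & U_3&=[u-p_3,u_3],\\
L_j&=[l^*-p_j,l], & M_j&=[u_3-p_j,l_2]\setminus(L_j\cup U_j), & U_j&=[u-p_j,u^*].
\end{aligned}\tag{5}$$

*Moreover, $l^*\le u^*$ provided that $l_2\ge p_3$ and $u_3+p_2-1\le T$. Whenever $l^*>u^*$, structure (5) also holds with $l^*$ and $u^*$ replaced by values that satisfy $l_2\le l^*\le u^*\le u_3$.*

The 1995 statement takes the maximum in $u^*$ over $j\ge4$ only, presumably by misprint, and asserts $l^*\le u^*$ without a proviso. Section 4 shows that neither can be kept. Changing the definition of $u^*$ loses nothing: the 1995 conclusion implies $u_2\le u^*$, so the two definitions agree whenever that conclusion is true.

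**Theorem 4** *Let $l'=\min\{l_j\mid j\ge3\}$ and $u'=\max\{u_j\mid j\ge3\}$. If $l=l_1$ and $u=u_2$, then, for $j\ge3$,*

$$\begin{aligned}
L_1&=[l-p_1,\min\{l_2,l'\}], & M_1&=[u'-p_1,\min\{l',u_1\}]\setminus(L_1\cup U_1), & U_1&=[u-p_1,u_1],\\
L_2&=[l_2-p_2,l], & M_2&=[\max\{u',l_2\}-p_2,l']\setminus(L_2\cup U_2), & U_2&=[\max\{u_1,u'\}-p_2,u],\\
L_j&=[l'-p_j,l], & M_j&=\emptyset, & U_j&=[u-p_j,u'].
\end{aligned}\tag{6}$$

*Moreover, $[l'-p_2,l]\subseteq L_2$ and $[u-p_1,u']\subseteq U_1$.*

Up to renumbering, these three cases are exhaustive. If $l$ and $u$ are attained by two different jobs, then Theorem 4 applies. Otherwise a single job, say job 1, is the only one to attain either. Theorem 2 then applies if one of the remaining jobs has both the smallest $l_j$ and the largest $u_j$ among them, and Theorem 3 applies if none does.

## 3 Proofs

The following standard lemma contains all the polyhedral theory that we use. The *weight* of a schedule is the sum of the coefficients of its elements.

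**Lemma 1** *Let $ax\le b$ be facet inducing for $P$, with $b>0$.*

*(a) Every index lies in a schedule of weight $b$.*

*(b) If the inequality is $x(V^1)+2x(V^2)\le2$ with $V^1\neq\emptyset$, then $V$ is not the union of two cliques.*

**Proof.** (a) If $v$ lay in no such schedule, then the facet would be contained in the proper face $x_v=0$, and hence equal to it. But that face contains the origin, and the facet does not.

(b) Otherwise $V^1$ can be partitioned into cliques $A$ and $B$. By validity, an element of $V^2$ is compatible with no element of $V$. So the inequality is the sum of the valid inequalities $x(A\cup V^2)\le1$ and $x(B\cup V^2)\le1$. Both are tight on the facet, which spans a hyperplane, so they coincide. This gives $A=B$, and hence $V^1=\emptyset$. $\square$

Deleting $v$ from the schedule in (a) shows that $a_v\ge0$, and clearly $a_v\le b$. Hence Section 2 covers all facet inducing inequalities with integral coefficients and right-hand side 1 or 2.

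By (a), every index $v\notin V$ has a *witness*: a schedule $S\subseteq V$ of weight $b$ all of whose elements are compatible with $v$. In particular, $S$ does not use the job of $v$.

### 3.1 Facet inducing inequalities with right-hand side 1

**Proof of Theorem 1.** The set $V$ is a clique by validity, and it is a maximal clique because every index outside it has a witness. We first find a job 1 with $l=l_1\le u_1=u$.

If $l<u$, then an element finishing in period $l$ and an element starting in period $u$ do not overlap. They therefore belong to the same job, which we call job 1.

If $l\ge u$, then every element of $V$ occupies all the periods $u,\dots,l$. By maximality, $V$ contains every index that occupies one of these periods. Let job 1 be a shortest job. As $T\ge2p_1$, it can finish in period $u$ or start in period $u+1$. If $l>u$, the corresponding index would lie in $V$, contrary to the definition of $l$ or of $u$. So $l=u$. Since some job can finish in period $l$ and some job can start in period $u$, job 1 can do both. These indices lie in $V$, so $l_1=l$ and $u_1=u$.

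Now $V_1\subseteq[l-p_1,u]$ by definition. For $j\ge2$, every element of job $j$ overlaps both the first and the last element of job 1, so $V_j\subseteq[u-p_j,l]$. The intervals in (3) form a clique, because those of the jobs $j\geq2$ contain only indices that occupy all of the periods $l,\dots,u$, and every index in that of job 1 occupies at least one of them. Maximality gives equality. $\square$

### 3.2 Facet inducing inequalities with right-hand side 2

Fix an inequality as in Theorems 2–4. For distinct jobs $i$ and $j$, put

$$l_{-j}=\min_{k\ne j}l_k,\qquad l_{-ij}=\min_{k\ne i,j}l_k,\qquad u_{-j}=\max_{k\ne j}u_k,\qquad u_{-ij}=\max_{k\ne i,j}u_k .$$

An index $v$ of job $j$ has no predecessor if and only if $s(v)\le l_{-j}$, and no successor if and only if $e(v)\ge u_{-j}$. The map $t\mapsto T+1-t$ preserves schedules, fixes $M$, and interchanges the roles of $L$ and $U$ and of the $l$'s and the $u$'s. We call it *reversal*.

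**Lemma 2** *We have $V^2=L\cap U$. All elements of $V$ compatible with a given $v\in M_j$ belong to a single job $i$, called the partner of $v$. Any job other than $j$ that attains $l_{-j}$ or $u_{-j}$ is this partner.*

**Proof.** An element of $V^2$ is compatible with no element of $V$, whereas an element of $V^1$ is compatible with one by Lemma 1(a). If $w\prec v\prec w'$ in $V$, then $w$ and $w'$ belong to the same job, since otherwise the three form a schedule of weight at least 3. So all predecessors and successors of $v\in M_j$ belong to one job. A job that attains $l_{-j}$ supplies a predecessor, and a job that attains $u_{-j}$ supplies a successor. $\square$

Call two jobs *linked* if some element of $M$ belongs to one of them and has the other as its partner. The next two lemmas determine $L$, $U$, and $M$.

**Lemma 3** *Let $j$ be a job and $t$ an integer. Suppose that $l_j\le t$, or that there are two jobs $i\ne k$ that are not linked and satisfy $l_i,l_k\le t$. Then $[t-p_j,l_{-j}]\subseteq L_j$, with equality if $t\le l_j$.*

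**Proof.** An index $v$ in this interval has no predecessor, so it suffices to show that $v\in V$. Suppose not, and let $S$ be a witness. All elements of $S$ come after $v$, and so start after period $t$. Hence $S$ uses every job $h$ with $l_h\le t$, for otherwise the first element of job $h$ could be added to $S$.

Since $S$ does not use job $j$, this rules out $l_j\le t$. In the other case $S$ consists of two elements $y\prec z$, say of jobs $i$ and $k$ respectively. The first element of job $k$ precedes $y$, so $y\in M_i$ with partner $k$, and the two jobs are linked. This is a contradiction.

Finally, $L_j\subseteq[l_j-p_j,l_{-j}]$ by definition, which gives equality if $t\le l_j$. $\square$

By reversal, $[u_{-j}-p_j,t]\subseteq U_j$ if $u_j\ge t$, or if two jobs that are not linked satisfy $u_i,u_k\ge t$. Equality holds if in addition $t\ge u_j$.

**Lemma 4** *For $i\ne j$, the interval*

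$$I_{ij}=[\max\{l_{-i},u_{-ij}\}-p_j,\ \min\{u_{-i},l_{-ij}\}]$$

*is contained in $V_j$. If job $i$ attains $l_{-j}$ or $u_{-j}$, then $M_j=I_{ij}\setminus(L_j\cup U_j)$.*

**Proof.** For an index $v$ of job $j$, the conditions $e(v)\ge u_{-ij}$ and $s(v)\le l_{-ij}$ say that only job $i$ can supply predecessors or successors of $v$. So if $v\in I_{ij}$ is not in $V$, its witness is a single element $w\in V^2$ of job $i$. Since $w\in L\cap U$, we have

$$s(w)\le l_{-i}\le e(v)\qquad\text{and}\qquad e(w)\ge u_{-i}\ge s(v).$$

Thus $v$ and $w$ overlap, a contradiction.

If job $i$ attains $l_{-j}$ or $u_{-j}$, then it is the partner of every $v\in M_j$, so $v$ satisfies the two conditions above. Also $e(v)\ge l_j\ge l_{-i}$ and $s(v)\le u_j\le u_{-i}$. Hence $M_j\subseteq I_{ij}\subseteq V_j$. $\square$

The last lemma serves to evaluate the maxima and minima in $I_{ij}$.

**Lemma 5** *(a) At least three jobs occur in $V$, and $l_{-i}<u_{-i}$ for all $i$.*

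*(b) For all $i\ne j$, we have $l\le u_{-ij}$ and $l_{-ij}\le u$.*

**Proof.** (a) The elements of one job form a clique. If $l_{-i}\ge u_{-i}$, then the elements outside job $i$ share a period and also form a clique. Both claims now follow from Lemma 1(b).

(b) By reversal it suffices to prove the first inequality. Suppose that $t=u_{-ij}<l$, and let $k\ne i,j$ have $u_k=t$. By Lemma 3, $L_k=[l_k-p_k,l_{-k}]$, which would contain $t+1$ if job $k$ could start then. So $t=T-p_k+1>\max\{p_i,p_j\}$.

As $L$ and $U$ are cliques, Lemma 1(b) gives $M\ne\emptyset$. Take $w\prec v\prec w'$ in $V$. Both $v$ and $w'$ start after period $l>t$, so we may assume that $v$ belongs to job $j$ and that $w$ and $w'$ belong to job $i$. The index of job $i$ that finishes in period $t$ exists, and it is not in $V$ because $t<l$. Its witness starts after period $t$ and avoids job $i$, so it is a single element of $V^2$ belonging to job $j$. This element must overlap both $w$ and $w'$. But it has the same length as $v$, which fits between them, a contradiction. $\square$

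**Proof of Theorem 2.** Job 1 attains $l_{-j}=l$ for every $j\ge2$, so every linked pair contains job 1. In particular, job 2 is not linked to a job $k\ge3$ with $l_k=l^*$. Lemma 3, with $t=l_j$ for $j=1,2$ and with $t=l^*$ for $j\ge3$, gives the sets $L_j$. Reversal gives the sets $U_j$.

By Lemma 5 we have $l\le u^*$, $l^*\le u$, and $l_2<u_2$. Therefore

$$I_{21}=[u^*-p_1,l^*],\qquad I_{12}=[\max\{u^*,l_2\}-p_2,\min\{l^*,u_2\}],\qquad I_{1j}=[u_2-p_j,l_2]\quad(j\ge3),$$

and Lemma 4 gives the sets $M_j$. The intervals $[u_2-p_j,l]$ and $[u-p_j,l_2]$ lie in $I_{1j}\subseteq V_j$. Elements of the first have no predecessor, and elements of the second have no successor. $\square$

**Proof of Theorem 3.** The sets $L_j$ are found exactly as in Theorem 2. Reversal, with jobs 2 and 3 interchanged, gives the sets $U_j$. The partner of an element of $M_1$ would be both job 2 and job 3, so $M_1=\emptyset$. Since $l_2<u_3$ by Lemma 5(a),

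$$I_{12}=[u_3-p_2,\min\{l^*,u_3\}],\qquad I_{13}=[\max\{u^*,l_2\}-p_3,l_2],\qquad I_{1j}=[u_3-p_j,l_2]\quad(j\ge4).$$

The hypothesis gives $u_2<u_3$ and $l_3>l_2$. If $l^*>u_3$, then job 2 cannot start in period $u_3$ or later, since $u_3$ would then lie in $I_{12}\subseteq V_2$. So $I_{12}=[u_3-p_2,l^*]$ in any case, and $I_{13}=[u^*-p_3,l_2]$ by reversal. Lemma 4 now yields (5).

For the last two assertions, suppose that $l^*>u^*$. By reversal we may assume $p_2\ge p_3$. If $I_{13}$ were nonempty, its first element would finish in period $\max\{u^*,p_3\}$. This is impossible, because $u^*<l^*\le l_3$ and $p_3\le p_2\le l_2<l_3$. Hence $I_{13}=M_3=\emptyset$, and jobs 1 and 3 are not linked. The reversed Lemma 3 with $t=u_3$ gives

$$U_j=[u-p_j,u_3]\qquad(j\ge2).\tag{7}$$

The index $(3,u_3)$ has a predecessor and is not in $M$, so it lies in $U$. Thus $u_3>u-p_3\ge u-p_2$. By (7), $U_2$ would contain $u_3$ if job 2 could start then. As $u_2<u_3$, we conclude that $u_3+p_2-1>T$, so the proviso fails.

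By (7) and $I_{13}=\emptyset$, we may replace $u^*$ by $u_3$ in (5). If $l^*>u_3$, we may also replace $l^*$ by $u_3$. For $M_2$ this follows from the first formula for $I_{12}$. For $j\ge3$, the interval $[u_3-p_j,l]$ lies in $I_{1j}$ and its elements have no predecessor, so $[u_3-p_j,l]\subseteq L_j=[l^*-p_j,l]\subseteq[u_3-p_j,l]$. $\square$

**Proof of Theorem 4.** Every element of $M$ outside job 1 has partner 1, and every element of $M$ outside job 2 has partner 2. So $M_j=\emptyset$ for $j\ge3$, and only jobs 1 and 2 can be linked.

Lemma 3 with $t=l_j$ gives $L_1$ and $L_2$. Job 1 is not linked to a job $k\ge3$ with $l_k=l'$. So Lemma 3 with $t=l'$ gives $[l'-p_j,l]\subseteq L_j$ for $j\ge2$, with equality for $j\ge3$.

By Lemma 5(b), $I_{21}=[u'-p_1,\min\{u_{-2},l'\}]$. This interval lies in $V_1$, so it has no element beyond $u_1\le u_{-2}$. It therefore equals $[u'-p_1,\min\{u_1,l'\}]$, and Lemma 4 gives $M_1$. Reversal, with jobs 1 and 2 interchanged, gives the remaining assertions. $\square$

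## 4 An example and conclusions

Let $n=3$, $(p_1,p_2,p_3)=(1,3,2)$, and $T=8$, and consider

$$x_{12}+x_{13}+x_{17}+x_{18}+x_{21}+x_{22}+x_{25}+x_{26}+x_{37}\le2.\tag{8}$$

A schedule of weight 3 would contain $(3,7)$, one of $(1,2),(1,3)$, and one of $(2,1),(2,2)$. The last two choices always overlap, so (8) is valid.

To see that (8) is facet inducing, let $cx=\gamma$ hold for all schedules of weight 2. Consecutive indices in the odd cycle $(1,2),(2,5),(1,8),(2,1),(3,7)$ are compatible, so $c=\gamma/2$ on this cycle. Each other element of $V$ is compatible with an index on the cycle, so $c=\gamma/2$ on $V$. The witnesses in Table 1 show that $c=0$ elsewhere. Hence $cx=\gamma$ is a multiple of the equation of (8).

| Indices outside $V$ | Witness |
|---|---|
| $(1,1)$ | $(2,2),(3,7)$ |
| $(1,4),(1,5),(1,6)$ | $(2,1),(3,7)$ |
| $(2,3),(2,4)$ | $(1,2),(3,7)$ |
| $(3,1),(3,2),(3,3)$ | $(2,5),(1,8)$ |
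| $(3,4),(3,5),(3,6)$ | $(2,1),(1,8)$ |

Table 1. Witnesses for inequality (8).

Here $(l_1,l_2,l_3)=(2,3,8)$ and $(u_1,u_2,u_3)=(8,6,7)$, so Theorem 3 applies. The index $(2,6)$ lies in $U$, whereas taking the maximum in $u^*$ over $j\ge4$ would give $U_2=\emptyset$. With the corrected definition, $l^*=8>6=u^*$, so the proviso cannot be dropped either.

We conclude that, for $n\ge2$ and a horizon in which any two jobs fit, Theorems 1, 2, and 4 hold as stated in 1995, and Theorem 3 holds after these two corrections. The assumption on the horizon is used only in the proofs of Theorem 1 and Lemma 5(b). As in the 1995 paper, the theorems give the structure that a facet must have; they do not assert that every inequality with such a structure is facet inducing.
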